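# The Diameter of a Taxonomy in k Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A taxonomy induces a partial order over pairwise distances, and this order can always be satisfied on a line. We ask how large a solution in $\mathbb R^k$ must be when every comparison holds with unit margin. For every taxonomy with $n$ objects and height $h$, the least squared diameter is $k^{(1+o(1))h/k}\,n^{O(1)}$ as $k\to\infty$. For caterpillar trees it follows a staircase, gaining a factor of about $k$ each time $h/k$ passes an integer.

As a consequence, the diameter bound used in partial order embedding can raise the required dimension from $1$ to $(1/2+o(1))n$. We also determine how geometrically growing margins reduce this cost.

## 1. Introduction

A label taxonomy is a convenient source of similarity constraints: each object should lie closer to the members of its own category than to anything outside it. McFee and Lanckriet (2009) use such constraints as an application of partial order embedding. Their algorithms impose a margin on each comparison in a constraint graph $\mathcal C$, and cap all squared distances at
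$$\Lambda=(4n+1)(\operatorname{diam}(\mathcal C)+1),\tag{1}$$
where $\operatorname{diam}(\mathcal C)$ is the largest total margin along a path. They prove that the cap leaves room for a solution in $\mathbb R^{n-1}$.

The purpose of the embedding, however, is to obtain few dimensions, and it is natural to ask whether the cap leaves room for that. Taxonomies isolate this question. Each can be satisfied in $\mathbb R^1$, so any need for further dimensions is due to the diameter alone.

Our goal is to find the rate at which dimension can be exchanged for diameter. We make two contributions. First, we give explicit embeddings whose squared diameter grows by a factor $O(k)$ for every $k$ levels of the tree. Second, we prove that a factor $k^{1-o(1)}$ must be paid within every $(1+o(1))k$ consecutive levels.

Section 2 states the problem and the main theorem. Section 3 gives the constructions, and Section 4 proves the lower bounds. Section 5 applies the results to the cap (1).

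### 1.1. Related work

Bilu and Linial (2005) show that most total orders over distances require $\Omega(n)$ dimensions. Chatziafratis and Indyk (2023) prove a linear bound for triplets, and Arvanitakis et al. (2026) study the accuracy lost when the dimension is too small. These bounds concern instances with no low-dimensional solution of any diameter, so they do not apply to taxonomies.

Precision has been studied for planar representations of graphs (McDiarmid & Müller, 2013) and for hyperbolic embeddings of trees (Sala et al., 2018). Bangachev et al. (2026) relate dimension to margin in retrieval, and Gokhale et al. (2026) represent the ancestor relation of a tree by inner products in three dimensions. The constraints in these works differ from ours.

The closest results concern ultrametrics. Alon et al. (2008) study their ordinal embeddings. Ultrametrics embed with distortion $1+\varepsilon$ in $O(\varepsilon^{-2}\log n)$ dimensions (see Bartal & Mendel, 2004), and Gottlieb and Krauthgamer (2015) remove the dependence on $n$ in the doubling case. Placing consecutive levels a factor $1+O(\varepsilon)$ apart then gives log-diameter about $h/k^{1/2}$. In the other direction, the rank bound for nearly equilateral sets (Alon, 2003) gives about $h/k^{3/2}$. To our knowledge, nothing sharper was available, apart from logarithmic factors. We close this gap and identify the leading constant.

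We borrow several devices. Cyclic reuse of coordinates across scales goes back to Assouad (1983). Rotating by a matrix with small entries is familiar from Ailon and Chazelle (2009). Rank bounds through the Frobenius norm are used by Alon (2003) and by Bilu and Linial (2005). The dyadic decomposition in Lemma 4.2 is the classical one of Rademacher and Menshov.

### 1.2. Preliminaries

A *taxonomy* $T$ is a rooted tree whose leaves are $n\ge2$ objects and whose internal nodes have at least two children. Its height $h$ is the number of edges on a longest root-to-leaf path. We identify a node with the set of objects below it.

For points $x_i\in\mathbb R^k$, let $d(i,j)=\|x_i-x_j\|^2$. The standard basis is $e_1,\dots,e_k$. We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and trace norms, and recall that $\|MG\|_*\le\|M\|_F\|G\|_F$. We use two standard facts about a symmetric matrix $\Gamma$ of rank at most $k$. First,
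$$(\operatorname{Tr}\Gamma)^2\le k\|\Gamma\|_F^2.\tag{2}$$
Second, by the Eckart–Young theorem, if $\Gamma_0\succeq0$ has at least $N$ eigenvalues that are at least $\sigma>0$, then
$$\|\Gamma-\Gamma_0\|_F^2\ge(N-k)\sigma^2.\tag{3}$$

Finally, let $F$ be the $k\times k$ Hartley matrix, $F_{st}=k^{-1/2}\left(\cos\frac{2\pi st}{k}+\sin\frac{2\pi st}{k}\right)$. It is orthogonal, and its entries are at most $\sqrt{2/k}$ in absolute value.

## 2. Taxonomy embedding

### 2.1. Problem statement

For distinct objects $i,j,l$, the taxonomy requires $(i,j)<(i,l)$ whenever some node contains $i$ and $j$ but not $l$. We call $i$ the *anchor* and $l$ the *far object*. An embedding has *unit margins* if
$$d(i,j)+1\le d(i,l)$$
for all such triples. Let $D_k(T)$ be the infimum of $\max_{i,j}d(i,j)$ over unit-margin embeddings in $\mathbb R^k$. It is non-increasing in $k$.

The *caterpillar* $P_h$ has objects $0,\dots,h$ and internal nodes $\{0,\dots,j\}$ for $1\le j\le h$. Its constraints are
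$$(i,j)<(i,l)\quad\text{and}\quad(i,j)<(j,l)\qquad\text{for } i<j<l.\tag{4}$$
Every taxonomy of height $h$ contains $P_h$: take a deepest leaf, and one further leaf branching off at each of its ancestors. Hence $D_k(T)\ge D_k(P_h)$.

### 2.2. Diameter bounds

**Theorem 2.1.** *Let $T$ be any taxonomy with $n$ objects and height $h$.*

*(a) For all $k\ge1$, $\;D_k(T)\le2n^4(72k)^{\lceil h/k\rceil-1}$.*

*(b) For all $k\ge1$, $\;D_k(P_h)\le(25k)^{\lceil h/k\rceil}$.*

*(c) For each $\varepsilon\in(0,1)$ there is a $k_0$, depending only on $\varepsilon$, such that if $h\ge k\ge k_0$, then*
$$D_k(T)\ge k^{(1-\varepsilon)\lceil(1-\varepsilon)h/k\rceil}.$$

For $k\le h$, parts (a) and (c) give
$$\ln D_k(T)=(1+o(1))\,\frac{h\ln k}{k}+O(\ln n),$$
where $o(1)\to0$ as $k\to\infty$, uniformly in $T$. To this accuracy, the height is the only feature of the tree that matters.

For a fixed non-integer $\alpha>1$ and $h=\lfloor\alpha k\rfloor$, parts (b) and (c) give
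$$D_k(P_h)=k^{\lceil\alpha\rceil+o(1)}.$$
Reducing the dimension from $0.99n$ to $0.51n$ therefore leaves the exponent unchanged, while reducing it from $0.51n$ to $0.49n$ costs a factor $n^{1-o(1)}$.

## 3. Algorithms

Both constructions spend one coordinate on each level. When the coordinates run out, we rotate by $F$. This makes every coordinate small, so that all of them can be used again.

### 3.1. General taxonomies

An embedding has *type* $(R,\beta,j)$ if all its vectors are non-negative, have $\ell_1$ norm at most $R$, and have coordinates $j,\dots,k$ at most $\beta$.

**Lemma 3.1.** *Let $R\ge1$, $\beta\ge0$ and $j\le k$. Suppose that the children of a node have $n_1\ge n_2\ge\cdots$ objects, and that child $i$ has a unit-margin embedding of type $(Rn_i^2,\beta n_i^2,j)$. Put $N=\sum_i n_i$. Translating the children along $e_j$ yields a unit-margin embedding of the node, of type $((R+2\beta)N^2,\beta N^2,j+1)$.*

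*Proof.* Let $R_i=Rn_i^2$ and $\omega_i=(R+2\beta)n_i^2$. Translate child $i$ by $c_ie_j$, where $c_1=0$ and $c_{i+1}=c_i+\omega_i+\omega_{i+1}$. Since $n_1$ is largest, all $\ell_1$ norms are at most
$$\omega_1+2\sum_{i\ge2}\omega_i\le(R+2\beta)N^2,$$
so the type is as claimed.

Constraints within a child are preserved. Every other constraint involves vectors $x,y$ from a child $i$, with anchor $x$, and a vector $z$ from another child $i'$. Take these vectors before translation, and put $c=|c_i-c_{i'}|\ge\omega_i+\omega_{i'}$. Then $c-2|\langle x-z,e_j\rangle|\ge R_i+R_{i'}$. After translation, the squared distance from the anchor to the far object is therefore at least
$$\|x-z\|^2+(R_i+R_{i'})^2\ \ge\ \|x\|^2+R_i^2+R_{i'}^2.$$
Non-negativity gives $\|x-y\|^2\le\|x\|^2+R_i^2$. The margin is at least $R_{i'}^2\ge1$. □

Insert single-child nodes so that every leaf has depth $h$. This adds no constraints. Let $n_v$ be the number of objects in node $v$.

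**Algorithm 1** Stacking and rotation

```
Input:  taxonomy T with all leaves at depth h, dimension k
Output: a unit-margin embedding of T in k dimensions

place every object at 0;  R ← 1, β ← 0, j ← 1
for each level of internal nodes, from the bottom up do
    if j = k+1 then
        for each node v one level below, map its points by
            x ↦ Fx + √(2/k) · R · n_v² · (1,…,1)
        β ← √(8/k) · R;  R ← kβ;  j ← 1
    end if
    apply Lemma 3.1 to each node of this level
    R ← R + 2β;  j ← j + 1
end for
```

*Proof of Theorem 2.1(a).* Algorithm 1 maintains a unit-margin embedding of type $(Rn_v^2,\beta n_v^2,j)$ for each current node $v$. Stacking preserves this by Lemma 3.1. The rotation and shift preserve it because they form an isometry that places every coordinate in $[0,\sqrt{8/k}\,Rn_v^2]$.

During the first $k$ levels, $R=1$. Each later round of at most $k$ levels multiplies $R$ by at most $\sqrt{8k}+2k\sqrt{8/k}=\sqrt{72k}$. The final vectors are non-negative with norm at most $Rn^2$, so squared distances are at most $2R^2n^4$. □

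### 3.2. Caterpillars

For a caterpillar we can remove the factor $n^4$.

**Lemma 3.2.** *Let $g>0$, and suppose $x_0,\dots,x_p\in\mathbb R^k$ have $\ell_1$ norm at most $g\sqrt k$. Replace each $x_i$ by $Fx_i$, and append*
$$x_{p+t}=g\,c_te_t,\qquad c_t=\sqrt8\,t+\sqrt{3k+t},\qquad 1\le t\le k.$$
*Then every constraint (4) whose far object is new holds with margin $g^2$, and all points have $\ell_1$ norm at most $5gk$.*

*Proof.* By scaling, take $g=1$. After rotation, old points have squared norm at most $k$ and coordinates in $[-\sqrt2,\sqrt2]$. For an old object $i$,
$$L_t\le d(i,p+t)-\|x_i\|^2\le L_t',\qquad L_t=c_t(c_t-\sqrt8),\quad L_t'=c_t(c_t+\sqrt8).$$
We have $L_t\ge3k+1$ and
$$L_{t+1}-L_t'=(c_{t+1}-c_t-\sqrt8)(c_{t+1}+c_t)\ge1.$$
Also $d(i,j)-\|x_i\|^2\le3k$ when $j$ is old. This proves the constraints with an old anchor.

Now let the anchor be $p+t$ and the far object be $p+t'$, with $t'>t$. If the third object is $p+t''$, the margin is $c_{t'}^2-c_{t''}^2\ge1$. If it is old, the margin is at least $c_{t'}^2-\sqrt8c_t-k\ge L_{t'}-k\ge1$.

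Finally, old points have $\ell_1$ norm at most $k$, and $c_k\le5k$. □

*Proof of Theorem 2.1(b).* In the first round, set $x_0=0$ and $x_i=\sqrt i\,e_i$ for $1\le i\le k$. Then $d(i,j)=i+j$, which gives unit margins. Apply Lemma 3.2 with $g=1,\,5\sqrt k,\,(5\sqrt k)^2,\dots$, and discard the objects beyond $h$. After $\lceil h/k\rceil$ rounds, squared distances are at most $4k(25k)^{\lceil h/k\rceil-1}$. □

## 4. Lower bounds

Call a sequence $x_0,x_1,\dots$ *nested* if it satisfies (4) with weak inequalities. Define its *steps*, their squared lengths, and the distance increments by
$$v_t=x_{t+1}-x_t,\qquad a_t=\|v_t\|^2,\qquad \mu_{st}=d(s,t+1)-d(s,t).$$
For $s<t$, nestedness gives
$$a_s\le d(s,t)\le a_t,\qquad\mu_{st}\ge0.\tag{5}$$
Expanding squares shows that $2\langle v_s,v_t\rangle=\mu_{st}-\mu_{s+1,t}$. Hence
$$4\langle v_s,v_t\rangle^2\le\mu_{st}^2+\mu_{s+1,t}^2\qquad\text{for } s+1<t.\tag{6}$$
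We show that if $a_t$ grows slowly, then too many steps are nearly orthogonal.

### 4.1. A bound for every dimension

**Lemma 4.1.** *A nested sequence $x_0,\dots,x_{4k}$ in $\mathbb R^k$ satisfies $a_{4k-1}\ge2a_0$.*

*Proof.* We may assume $a_0>0$. Write $a_{4k-1}=(1+\theta)a_0$. Let $\Gamma$ be the Gram matrix of $v_0,v_2,\dots,v_{4k-2}$, normalized to unit length. By (5), $\sum_{s<t\le4k-2}\mu_{st}\le\theta a_0$ for each $s$. By (6), in each row of $\Gamma$ the squared entries to the right of the diagonal sum to at most $\theta^2/2$. Thus $\|\Gamma\|_F^2\le2k(1+\theta^2)$. Since $\operatorname{Tr}\Gamma=2k$, (2) gives $\theta\ge1$. □

Unit margins force $a_t\ge t$. Therefore $D_k(T)\ge2^{\lfloor(h-2)/(4k)\rfloor}$ for all $k\ge1$ and $h\ge2$. The sharp bound requires a factor near $k$ in place of $2$, so we must compare steps of very different lengths.

### 4.2. Nearly equilateral blocks

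Let $Q_p$ be the $p\times p$ tridiagonal matrix with $1$ on the diagonal and $-1/2$ beside it.

**Lemma 4.2.** *Let $x_1,\dots,x_b$ be nested, with centroid $c$, and suppose $0<a\le d(s,t)\le(1+\theta)a$ for all $s\ne t$.*

*(a) The Gram matrix of the vectors $v_s/\sqrt a$ is within Frobenius distance $2\theta\sqrt b$ of $Q_{b-1}$.*

*(b) Every orthogonal projection $\Pi$ of rank at most $r$ satisfies*
$$\sum_s\|\Pi(x_s-c)\|^2\le a\left(r/2+\theta b\log_2(2b)\right).$$

*(c) The centroids of two disjoint intervals of $m$ points have squared distance at most $(1/m+\theta)a$.*

*Proof.* Write the squared distance matrix as $a(\mathbf{11}^{\mathsf T}-I+U+U^{\mathsf T})$, with $U$ strictly upper triangular. Each row of $U$ is non-decreasing, with entries in $[0,\theta]$. If the entries of $y$ and of $z$ sum to zero, then
$$\Big\langle\sum_sy_sx_s,\sum_sz_sx_s\Big\rangle=\frac a2\,y^{\mathsf T}(I-U-U^{\mathsf T})z.\tag{7}$$

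(a) Let $\nabla$ be the $(b-1)\times b$ difference matrix. Its operator norm is at most $2$, and $\frac12\nabla\nabla^{\mathsf T}=Q_{b-1}$. Each row of $U\nabla^{\mathsf T}$ is non-negative with sum at most $\theta$. By (7), the error is at most $\|\nabla U\nabla^{\mathsf T}\|_F\le2\theta\sqrt b$.

(b) Number the positions from the right, and let the rows of $G$ be the indicators of the dyadic intervals contained in $\{1,\dots,b\}$. Put $\nu=\log_2(2b)$. Each position lies in at most $\nu$ of these intervals, and each suffix is a disjoint union of at most $\nu$ of them. A row of $U$ is a non-negative combination of suffix indicators with total weight at most $\theta$. Hence $U=MG$, where each row of $M$ has norm at most $\theta\sqrt\nu$. It follows that
$$\|U\|_*\le\|M\|_F\|G\|_F\le\theta b\nu.$$
By (7), the centered Gram matrix is $\frac a2H(I-U-U^{\mathsf T})H$, where $H=I-\frac1b\mathbf{11}^{\mathsf T}$. The sum of its $r$ largest eigenvalues is at most $ar/2+a\|U\|_*$. By Ky Fan's maximum principle, that sum bounds $\sum_s\|\Pi(x_s-c)\|^2$.

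(c) Apply (7) with $y=z$ equal to $1/m$ on one interval and $-1/m$ on the other. Then $\|z\|^2=2/m$ and $-z^{\mathsf T}Uz\le\theta$. □

### 4.3. The sharp bound

A bound on the sum of the increments $\mu_{st}$ is no longer enough, since a few increments could be large. However, $d(s,\cdot)$ never decreases after $s$, so a large increment remains visible after averaging over many consecutive points. Lemma 4.2 limits how many points $x_s$ can correlate with differences of such averages.

**Lemma 4.3.** *Let $k$ be sufficiently large, let $q=\lceil\log_2k\rceil$, and let $w$ be the least multiple of $q^{20}$ with $w\ge(1+14/q)k$. Every nested sequence $x_0,\dots,x_w$ in $\mathbb R^k$ satisfies*
$$a_{w-1}\ge\frac{k}{q^{60}}\,a_0.$$

*Proof.* Suppose instead that $a_0>0$ and $\rho=a_{w-1}/a_0<k/q^{60}$. Set
$$B=q^{11},\qquad m=q^9,\qquad\theta=1/m,\qquad b=w/B,\qquad r=b/m.$$
Divide the indices $0,\dots,w-1$ into $B$ consecutive *blocks* of size $b$, and each block into $r$ consecutive *intervals* of size $m$.

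The *scale* of a block is the value $a$ of $a_t$ at its first index. The block is *flat* if the value at its last index is at most $(1+\theta)a$. By (5), Lemma 4.2 applies to flat blocks. The number of other blocks is at most $\ln\rho/\ln(1+\theta)\le2B/q$, and we discard them.

*Selecting intervals.* Fix a flat block $A$ of scale $a$, with intervals $I_1,\dots,I_r$ and interval centroids $y_1,\dots,y_r$. For $2\le j\le r-1$, define
$$u_j=y_{j+1}-y_{j-1},\qquad f_j(x)=\frac1m\sum_{t\in I_{j+1}}\|x-x_t\|^2-\frac1m\sum_{t\in I_{j-1}}\|x-x_t\|^2.$$
The function $f_j$ is affine with gradient $-2u_j$. If $s$ precedes $I_{j-1}$, monotonicity of $d(s,\cdot)$ gives
$$f_j(x_s)\ \ge\sum_{t:\ t,\,t+1\in I_j}\mu_{st}\ \ge\ 0.\tag{8}$$
For $i\le j-2$, put $\phi_{ij}=f_j(y_i)$. This is the mean of $f_j(x_s)$ over $s\in I_i$, so $\phi_{ij}\ge0$. Sums over $j$ telescope, and (5) yields
$$\sum_{j\ge i+2}\phi_{ij}\le2\theta a\quad\text{for each } i,\qquad\sum_jf_j(x_s)\le4a\quad\text{for each } s \text{ before } A.\tag{9}$$
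We *keep* the interval $I_j$ if $2\le j\le r-1$ and
$$\sum_{i\le j-2}\phi_{ij}\le q\theta a,\qquad\sum_{s\text{ before }A}f_j(x_s)\le qBma.\tag{10}$$
By (9), the totals of these two quantities over $j$ are at most $2\theta ar$ and $4aw=4aBmr$. Markov's inequality shows that at least $r-2-6r/q\ge(1-7/q)r$ intervals are kept.

*Bounding the averaged directions.* Lemma 4.2(c) gives $\|u_j\|^2\le2\theta a$. For $2\le i\le j-3$,
$$2\langle u_i,u_j\rangle=\phi_{i-1,j}-\phi_{i+1,j}.$$
Let $I_j$ be kept, and consider $\sum_i|\langle u_i,u_j\rangle|$. The terms with $|i-j|\le2$ contribute at most $10\theta a$. Those with $i\le j-3$ contribute at most $q\theta a$, by (10). Those with $i\ge j+3$ contribute at most $2\theta a$, by (9).

By the Geršgorin theorem, the Gram matrix of the kept $u_j$ has largest eigenvalue at most $2q\theta a$. If $\Pi$ projects onto their span, then $\operatorname{rank}\Pi\le r=\theta b$, and
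$$\sum_{j\text{ kept}}\langle x,u_j\rangle^2\le2q\theta a\,\|\Pi x\|^2\qquad\text{for all } x.\tag{11}$$

*Comparing two blocks.* Let $A'$ be a flat block before $A$, with scale $a'$ and centroid $c$. By (8) and (10), $0\le f_j(c)\le qBma/b$ for each kept $j$. Since $2b\le k$, Lemma 4.2(b) gives
$$\sum_{s\in A'}\|\Pi(x_s-c)\|^2\le2q\theta ba'.$$
Expanding $f_j$ about $c$ and applying (11), we obtain
$$\begin{aligned}\sum_{j\text{ kept}}\sum_{s\in A'}f_j(x_s)^2&=\sum_{j\text{ kept}}\Big(bf_j(c)^2+4\sum_{s\in A'}\langle x_s-c,u_j\rangle^2\Big)\\&\le q^2B^2ma^2+16q^2\theta^2b\,aa'.\end{aligned}$$
Call a step *kept* if both its endpoints lie in the same kept interval. By (8), the sum of $\mu_{st}^2$ over the steps $v_t$ inside $I_j$ is at most $f_j(x_s)^2$. Now sum (6) over the kept steps $v_s$ of $A'$ and $v_t$ of $A$. Since $a/a'\le\rho$,
$$\sum_{s,t}\frac{\langle v_s,v_t\rangle^2}{aa'}\le\frac12q^2B^2m\rho+8q^2\theta^2b.\tag{12}$$

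*Counting dimensions.* Divide each kept step by the square root of the scale of its block, and let $\Gamma$ be the Gram matrix of all these vectors. Its rank is at most $k$. Let $\Gamma_0$ be block diagonal, with one copy of $Q_{m-1}$ for each kept interval.

Kept steps from different intervals are never consecutive. So Lemma 4.2(a) bounds $\Gamma-\Gamma_0$ within each flat block, while (12) bounds it between blocks. Together they give
$$\begin{aligned}\|\Gamma-\Gamma_0\|_F^2&\le4\theta^2w+B^2\left(\tfrac12q^2B^2m\rho+8q^2\theta^2b\right)\\&=\frac{4w}{q^{18}}+\frac{q^{55}\rho}2+\frac{8w}{q^5}\ \le\ \frac{9w}{q^5}.\end{aligned}$$

The eigenvalues of $Q_{m-1}$ are $1-\cos(\pi j/m)\ge2(j/m)^2$ for $1\le j<m$. At least $(1-1/q)m$ of them are at least $2/q^2$. There are at least $(1-9/q)w/m$ kept intervals, so $\Gamma_0$ has at least $(1-10/q)w$ such eigenvalues. By (3),
$$\big((1-10/q)w-k\big)\frac4{q^4}\le\frac{9w}{q^5}.$$
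Hence $k\ge(1-13/q)w\ge(1-13/q)(1+14/q)k$. This is false for $q>182$. □

*Proof of Theorem 2.1(c).* Take any unit-margin embedding of $P_h$ in $\mathbb R^k$. Let $\kappa=k/q^{60}$ and $i=\lceil k/q\rceil$, so that $a_i\ge i\ge\kappa$. Apply Lemma 4.3 starting at the indices $i,\,i+w,\,i+2w,\dots$. Since $a_t$ is non-decreasing,
$$a_{h-1}\ge\kappa^{1+\lfloor(h-1-i)/w\rfloor}=\kappa^{\lceil(h-i)/w\rceil}.$$
We have $i=o(k)$ and $w=(1+o(1))k$. For large $k$ and all $h\ge k$, it follows that $(h-i)/w\ge(1-\varepsilon)h/k$ and $\kappa\ge k^{1-\varepsilon}$. □

## 5. Dimension under the cap

We now return to (1). In $P_h$, which has $n=h+1$ objects, a pair $(i,l)$ with $i<l$ has depth $l-1$ in the constraint graph. With unit margins, the cap is therefore $\Lambda=(4n+1)(n-1)$.

**Corollary 5.1.** *The least dimension in which $P_{n-1}$ has a unit-margin embedding within the cap is $(1/2+o(1))n$.*

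*Proof.* Fix $0<\eta<1/2$ and let $k=\lfloor(1/2-\eta)n\rfloor$. For small $\varepsilon$ and large $n$, Theorem 2.1(c) gives $D_k(P_{n-1})\ge k^{3(1-\varepsilon)}>\Lambda$.

Conversely, let $k=\lceil n/2+\sqrt n\rceil$ and use two rounds of Section 3.2. The second round needs only $t\le n/2-\sqrt n-1$. For these values,
$$c_t\le\sqrt2\,n-\sqrt{8n}-\sqrt8+\sqrt{3n}\le\sqrt2(n-1).$$
The new points are mutually orthogonal, and the old points have norm at most $\sqrt n$. For large $n$, all squared distances are at most $4(n-1)^2\le\Lambda$. □

This is a statement about the feasible region, so no choice of objective function avoids it.

In their taxonomy experiment, McFee and Lanckriet use margins that double with depth. More generally, fix $\lambda>1$, and give margin $\lambda^{l-2}$ to the constraints of $P_h$ with far object $l$. Their choice is $\lambda=2$. Let $k(\lambda,n)$ be the least dimension that is feasible under the resulting cap.

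**Corollary 5.2.** *Fix $\eta\in(0,1)$. If $\delta=\ln\lambda$ is sufficiently small, then for all sufficiently large $n$,*
$$(1-\eta)\frac{\ln(1/\delta)}{\delta}\le k(\lambda,n)\le(1+\eta)\frac{\ln(1/\delta)}{\delta}.$$
*Moreover, $k(2,n)\le8$ for all sufficiently large $n$.*

*Proof.* Here $\operatorname{diam}(\mathcal C)=\sum_{l=2}^h\lambda^{l-2}$, so $4n\lambda^{h-2}\le\Lambda\le5n^2\lambda^h$.

Suppose $\lambda^k\ge25k$. We may then apply Lemma 3.2 in round $p\ge2$ with $g^2=\lambda^{k(p-2)}$. Multiply all points by $\lambda^k$. Constraints whose far object belongs to round $p\ge1$ now have margin at least $\lambda^{kp}$, which suffices. The squared diameter is at most $4k\lambda^{h+2k}$, and this is at most $\Lambda$ for large $n$. The condition $\lambda^k\ge25k$ holds for $\lambda=2$ and $k=8$. For small $\delta$, it also holds for $k=\lfloor(1+\eta)\delta^{-1}\ln(1/\delta)\rfloor$.

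For the lower bound, take $k=\lfloor(1-\eta)\delta^{-1}\ln(1/\delta)\rfloor$, and choose $\varepsilon$ with $(1-\varepsilon)^2>1-\eta$. For small $\delta$, we have $k\ge k_0$ and $(1-\varepsilon)^2(\ln k)/k>\delta$. All margins are at least $1$, so by Theorem 2.1(c) the squared diameter exceeds $5n^2\lambda^h$ for large $n$. □

## 6. Conclusion

In $k$ dimensions, each level of a taxonomy adds $(1+o(1))(\ln k)/k$ to the logarithm of the squared diameter. Under the cap (1), the choice of margins therefore decides whether a long caterpillar needs about $n/2$ dimensions or a constant number.

The lower bound also limits fixed-point representations. Integer coordinates that satisfy the comparisons strictly have unit margins. With $O(\log n)$ bits per coordinate, a caterpillar thus needs $\Omega(n)$ dimensions.

The sharp bound is asymptotic, and our threshold $k_0$ is very large. For practical dimensions, Lemma 4.1 gives a weaker but explicit bound. We have not optimized the factor $n^4$, which dominates for shallow trees, and we do not determine the exponent at the jumps of the staircase.
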